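# A Short Proof of the Capacity Theorem for the Multiple Access Channel with a Cognitive Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-alphabet memoryless multiple access channel is considered in which a relay has its own message and hears from two transmitters over rate-limited noiseless links before transmission. A short, self-contained proof is given of the single-letter characterization of its capacity region due to Gündüz, Simeone, Goldsmith, Poor and Shamai. The twelve inequalities are written as one, which is achieved by counting integers in a residue class and shown necessary by one entropy computation. No common-message coding theorem, auxiliary rates, Fourier–Motzkin elimination or typical sets are used. Full and partial cognition are special cases. The same decoding lemma gives short proofs of the decode-and-forward and compress-and-forward inner bounds for the finite-alphabet compound multiple access channel with a relay. The accompanying outer bound is shown to fail, as stated, for a channel with correlated noises.

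## I. Introduction

Suppose that two base stations serve a receiver together with a third station, which has its own traffic and is fed by a wire from each of them. Whatever crosses a wire can be transmitted cooperatively. The rest of each message must be carried by its own station. One would like to know how the achievable rates depend on the capacities of the wires.

Gündüz, Simeone, Goldsmith, Poor and Shamai answered this question with a region defined by twelve inequalities [1, Prop. 3.3]. We take this to be the main theorem of [1], since it contains that paper's capacity results for full and partial cognition. Its proof is deferred to [2], where it is sketched.

The closest earlier work concerns the multiple access channel (MAC) with common messages, solved in [3] and [4] and described more compactly in [5]–[7], and the MAC with conferencing encoders [8]. The shortest route to the theorem that we know through this literature has four steps:

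1. Split each transmitter's message in two, as in [8].
2. Prove a superposition coding theorem for the resulting five messages.
3. Remove the four split rates, by elimination or by comparing each message rate with its link capacity.
4. Prove a separate converse, since a link may carry an arbitrary function of a message.

Here the first three steps are replaced by a count. Each transmitter sends the relay its message modulo $L$, the number of values its link can carry. Among $M$ consecutive integers, at most $(M-1)/L$ others are congruent to a given one. Inserted in Markov's inequality, this bound yields the twelve inequalities in their final form. The converse is a single computation over the same index set. Besides Markov's inequality, we use only the weak law of large numbers, Fano's inequality and basic properties of entropy.

The ingredients are known, and our contribution is an arrangement that makes the intermediate steps unnecessary. Indexing constraints by sets closed under superposition appears in [6], [7]. Sending part of a message over a link, and taking the link contents as auxiliary variables in the converse, are ideas of Willems [8]. Cooperation through a bin index is developed in [9]. Our decoding lemma is a standard weakening of the random-coding union bound [10]; see [11] for related multiuser bounds.

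Section II fixes the model, and Section III proves the capacity theorem. Section IV turns to the compound MAC with a relay (cMACr). It proves the decode-and-forward (DF) and compress-and-forward (CF) bounds of [1] and gives a counterexample to the outer bound stated there. We do not treat the Gaussian evaluations of [1].

## II. System Model

All alphabets, including those of auxiliary variables, are finite, and logarithms are binary. Transmitters 1 and 2 and the relay have inputs $X_1,X_2,X_3$, and we write $X=(X_1,X_2,X_3)$. A single-letter distribution applied to sequences means its memoryless extension. At block length $n$ and rates $(R_1,R_2,R_3)$, the messages $W=(W_1,W_2,W_3)$ are independent, and $W_i$ is uniform on $\mathcal W_i=\{0,\dots,M_i-1\}$, where $M_i=\lceil 2^{nR_i}\rceil$. For $i=1,2$, the codeword $X_i^n$ is a function of $W_i$.

**Definition II.1.** In the *MAC with a cognitive relay* with link capacities $C_1,C_2\in[0,\infty]$, transmitter $i$ first gives the relay a function $K_i$ of $W_i$ that takes at most $L_i=\lfloor 2^{nC_i}\rfloor$ values. The relay's codeword is a function of $(K_1,K_2,W_3)$. One receiver estimates $W$ from the output of a memoryless channel $p(y|x)$.

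**Definition II.2.** In the *cMACr* there are no links, and the memoryless channel is $p(y_1,y_2,y_3|x)$. Each relay input is a function of $W_3$ and the earlier outputs $Y_3$. Receiver $j$ estimates $W$ from $Y_j^n$, for $j=1,2$.

**Definition II.3.** A non-negative rate triplet is *achievable* if the average probability that some receiver errs can be made to vanish as $n\to\infty$. The *capacity region* is the closure of the set of such triplets.

## III. MAC with a Cognitive Relay

Write $U=(U_1,U_2)$ and $V=(Q,U_1,U_2,X_1,X_2,X_3)$. We use distributions of the form

$$p(v)=p(q)\,p(u_1|q)\,p(u_2|q)\,p(x_1|u_1,q)\,p(x_2|u_2,q)\,p(x_3|u_1,u_2,q),\tag{1}$$

with the outputs generated from $X$ by the channel.

**Proposition III.1** ([1, Prop. 3.3]). *The capacity region of the MAC with a cognitive relay is the closure of the set of non-negative triplets that satisfy, for some distribution (1),*

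$$
\begin{aligned}
R_1&\le I(X_1;Y|X_2,X_3,U,Q)+C_1,\\
R_2&\le I(X_2;Y|X_1,X_3,U,Q)+C_2,\\
R_3&\le I(X_3;Y|X_1,X_2,U,Q),\\
R_1+R_2&\le I(X_1,X_2;Y|X_3,U,Q)+C_1+C_2,\\
R_1+R_3&\le \min\{I(X_1,X_3;Y|X_2,U,Q)+C_1,\ I(X_1,X_3;Y|X_2,U_2,Q)\},\\
R_2+R_3&\le \min\{I(X_2,X_3;Y|X_1,U,Q)+C_2,\ I(X_2,X_3;Y|X_1,U_1,Q)\},\\
R_1+R_2+R_3&\le \min\{I(X;Y|U,Q)+C_1+C_2,\ I(X;Y|U_1,Q)+C_1,\\
&\qquad\qquad I(X;Y|U_2,Q)+C_2,\ I(X;Y|Q)\}.
\end{aligned}\tag{2}
$$

The closure is explicit in [1, Props. 3.1 and 3.2], and we read [1, Prop. 3.3] with the same convention. An inequality containing an infinite $C_i$ is void.

We first write (2) as one inequality. Call a subtuple $S$ of $V$ a *pattern* if it contains $Q$ and, with each variable, all those on which that variable is conditioned in (1). Thus $X_1$ requires $U_1$, $X_2$ requires $U_2$, and $X_3$ requires both. Put

$$r(S)=\sum_{i:\,X_i\notin S}R_i\;-\sum_{i\le 2:\;U_i\in S,\;X_i\notin S}C_i .$$

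There are nine patterns without $X_3$ and four with it. The twelve other than $V$ are exactly the conditioning tuples in (2). Hence (2) says that

$$r(S)\le I(X;Y|S)\qquad\text{for every pattern } S\ne V.\tag{3}$$

Also $I(X;Y|S)=I(V;Y|S)$, because $Y$ depends on $V$ only through $X$.

The following lemma holds for any pair $(V,Y)$ of finite random variables in which $V$ is a tuple.

**Lemma III.2.** *Let $(V^n,Y^n)$ consist of i.i.d. copies of $(V,Y)$. A decoder maximizes $p(Y^n|\cdot)$ over a list consisting of $V^n$ and some rival words. Suppose that each rival is assigned a subtuple $S$ of $V$, called its type, and has law $p(\cdot|S^n)$ given $(V^n,Y^n)$. If, for some $\delta>0$ and every $S$, the number of rivals of type $S$ is*

$$N_S=O\big(2^{n(I(V;Y|S)-\delta)}\big),$$

*then the error probability tends to zero, even when ties count as errors.*

*Proof.* Given $(V^n,Y^n)$, the likelihood of a rival of type $S$ has mean $p(Y^n|S^n)$. By Markov's inequality and the union bound, the conditional error probability is at most

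$$\sum_S N_S\,\frac{p(Y^n|S^n)}{p(Y^n|V^n)} .$$

By the weak law, $1/n$ times the logarithm of the ratio tends to $-I(V;Y|S)$ in probability. So the conditional error probability tends to zero in probability. Being bounded by one, it also tends to zero in mean. ∎

*Proof of Proposition III.1.*

*Codebook.* Fix a distribution (1). Draw $Q^n$, and then draw the words

$$U_i^n(k_i),\quad X_i^n(k_i,w_i)\quad(i=1,2),\qquad X_3^n(k_1,k_2,w_3),\tag{4}$$

for all $k_i,w_i\in\mathcal W_i$. Each word is drawn with fresh randomness from its factor in (1), given $Q^n$ and the $U$-words that bear its labels.

An index $(k_1,k_2,w_1,w_2,w_3)$ selects a word $V^n$. For a second index, the components whose labels are unchanged form a pattern $S$. The other components are drawn afresh from the remaining factors of (1), and the product of those factors is $p(v|s)$. So when the first word is sent, the second is a rival of type $S$.

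*Achievability.* Assume (3), fix $\delta>0$, and use the rates $(R_i-\delta)^+$. Then

$$M_i-1\le 2^{n(R_i-\delta)},\qquad M_i\le 2\cdot 2^{nR_i}.\tag{5}$$

Transmitter $i$ gives the relay $k_i=w_i \bmod L_i$, where $k_i=w_i$ if $L_i=\infty$. The three terminals send their words from (4), and the receiver maximizes the likelihood over all message triplets.

Fix the transmitted triplet $w$, and count the triplets $w'\ne w$ of type $S$.

- If $X_i\in S$, then $w_i'=w_i$.
- If $i\le2$ and $U_i\notin S$, there are at most $M_i-1$ choices of $w_i'$.
- If $i\le2$, $U_i\in S$ and $X_i\notin S$, then $w_i'$ is different from $w_i$ and congruent to it. At most $w_i/L_i$ such values lie below $w_i$, and at most $(M_i-1-w_i)/L_i$ lie above. This leaves at most $(M_i-1)/L_i$ choices.
- If $X_3\notin S$, there are at most $M_3$ choices of $w_3'$, and at most $M_3-1$ when $X_1,X_2\in S$.

The product always contains a factor $M_i-1$. By (5) and $L_i\ge 2^{nC_i}/2$, it follows that

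$$N_S\le 8\cdot 2^{n(r(S)-\delta)}.$$

By (3) and Lemma III.2, the error probability averaged over codebooks vanishes, and so does that of the best codebook. Now let $\delta\to0$.

*Converse.* Take codes with vanishing error probability. Fano's inequality gives $H(W|Y^n)\le n\epsilon_n$ with $\epsilon_n\to0$. Let $Q$ be an independent uniform time index, let $(X,Y)$ be the channel letters at time $Q$, and set $U_i=K_i$. The messages are independent and $X_3$ is a function of $(K_1,K_2,W_3,Q)$, so (1) holds.

For a pattern $S$, let $G$ consist of the $W_i$ with $X_i\in S$ and the $K_i$ with $U_i\in S$, $X_i\notin S$. Counting the values of $G$ gives $H(W|G)=H(W)-H(G)\ge nr(S)$. Since $S$ is a pattern, it is a function of $(G,Q)$. Therefore

$$
\begin{aligned}
n\big(r(S)-\epsilon_n\big)&\le I(W;Y^n|G)=H(Y^n|G)-H(Y^n|W)\\
&\le nH(Y|G,Q)-nH(Y|X)\le nI(X;Y|S).
\end{aligned}
$$

Thus (2) holds to within $\epsilon_n$. Replacing every $R_i$ by $(R_i-\epsilon_n)^+$ either lowers a left side of (2) by at least $\epsilon_n$ or makes it zero. The new triplet satisfies (2) and tends to $(R_1,R_2,R_3)$. ∎

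**Remark III.1.** It matters that the transmitted message is excluded from the count. A whole residue class has size exponent $(R_i-C_i)^+$, and these positive parts would have to be removed afterwards. The bound $(M_i-1)/L_i$ remains valid when it is less than one, so the sign of $R_i-C_i$ plays no role.

The other two capacity results of [1] are obtained by choosing the links.

**Corollary III.3** ([1, Props. 3.1 and 3.2]). *If the relay knows $W_1$ and $W_2$, the capacity region is the closure of the set of non-negative triplets that satisfy, for some distribution (1),*

$$
\begin{aligned}
R_3&\le I(X_3;Y|X_1,X_2,U,Q), & R_1+R_3&\le I(X_1,X_3;Y|X_2,U_2,Q),\\
R_2+R_3&\le I(X_2,X_3;Y|X_1,U_1,Q), & R_1+R_2+R_3&\le I(X;Y|Q).
\end{aligned}\tag{6}
$$

*If it knows $W_1$ and nothing about $W_2$, the same holds with distributions $p(q)p(x_2|q)p(x_1,x_3|q)$ and the inequalities*

$$\sum_{i\in A}R_i\le I(X_A;Y|X_{A^c},Q),\qquad A=\{2\},\{3\},\{1,3\},\{2,3\},\{1,2,3\},\tag{7}$$

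*where $X_A=(X_i)_{i\in A}$ and $A^c=\{1,2,3\}\setminus A$.*

*Proof.* For $C_1=C_2=\infty$, (2) is (6). For $C_1=\infty$ and $C_2=0$, taking $U_1=X_1$ and $U_2$ constant turns (2) into (7).

For the reverse inclusion, keep the five non-void inequalities of (2) that condition on $U_2$. Deleting $U_1$ from the conditioning cannot decrease $I(X;Y|S)=H(Y|S)-H(Y|X)$. Given $(Q,U_2)$, the input $X_2$ is independent of $(X_1,X_3)$. Renaming $(Q,U_2)$ as $Q$ therefore gives (7). ∎

**Remark III.2.** Neither the codebook nor the auxiliary variables of the converse depend on the receiver. The proof thus covers any finite number of receivers that all want $W$, with (2) imposed at each of them for a common distribution (1).

## IV. Inner and Outer Bounds for the Compound MAC with a Relay

Both inner bounds use the block-Markov structure of [12]. We send $B$ message triplets $(w_{1,b},w_{2,b},w_{3,b})$, with set sizes as in (5), over $B+1$ blocks of length $n$. The blocks have independent codebooks. It suffices to show that the average error probability vanishes as $n\to\infty$ for fixed $B$ and $\delta$. We may then fix the codebooks and let $B\to\infty$ and $\delta\to0$.

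We analyze each decision in an idealized system, where all terminals act on the true values of whatever they have previously decoded. With the same channel randomness, the real system agrees with this one unless one of its finitely many decisions is wrong.

For DF we keep the scheme of [1], which uses backward decoding [13], [14]. Its analysis consists of two applications of Lemma III.2.

**Proposition IV.1** ([1, Prop. 4.1]). *A non-negative triplet lies in the capacity region of the cMACr if, for some distribution (1), it satisfies (6) for both $Y=Y_1$ and $Y=Y_2$, and*

$$
\begin{gathered}
R_1\le I(X_1;Y_3|U_1,X_2,X_3,Q),\qquad R_2\le I(X_2;Y_3|U_2,X_1,X_3,Q),\\
R_1+R_2\le I(X_1,X_2;Y_3|U,X_3,Q).
\end{gathered}\tag{8}
$$

*Proof.* In block $b$ use the codebook (4) with $k_i=w_{i,b-1}$ and $w_i=w_{i,b}$. Messages numbered $0$ or $B+1$ are set to zero.

After block $b$, the relay knows $(k_1,k_2,w_3)$ and searches over $(w_1,w_2)$. The types of its rivals omit exactly $X_1$, exactly $X_2$, or exactly these two. The numbers of such rivals are $M_1-1$, $M_2-1$ and $(M_1-1)(M_2-1)$. Given $(Q,U_1,X_2,X_3)$, the pair $(X_1,Y_3)$ is independent of $U_2$. So $U_2$ may be added to the conditioning in the first bound of (8), and likewise $U_1$ in the second. Lemma III.2 now applies by (5) and (8).

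Each receiver works backward from block $B+1$. In each block it knows $(w_1,w_2)$ and searches over $(k_1,k_2,w_3)$. Its rivals have the four types $(Q,U,X_1,X_2)$, $(Q,U_2,X_2)$, $(Q,U_1,X_1)$ and $(Q)$. Their numbers are at most $M_3-1$, $(M_1-1)M_3$, $(M_2-1)M_3$ and $(M_1-1)(M_2-1)M_3$. Lemma III.2 applies by (5) and (6). ∎

For CF, the relay forwards its description without binning, as in [15], [16]. It selects the description by the exponential race of [17], which we analyze by the Poisson matching argument of [18]. Liu and Li [19] apply these tools to one-shot relay channels. No covering lemma or Markov lemma is then needed. We write $Z$ for the finite-valued description that [1] calls $\hat Y_3$.

**Proposition IV.2** ([1, Prop. 4.2]). *A non-negative triplet lies in the capacity region of the cMACr if, for some distribution*

$$p(q)p(x_1|q)p(x_2|q)p(x_3|q)\,p(y_1,y_2,y_3|x)\,p(z|y_3,x_3,q)$$

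*and both $j=1,2$, it satisfies*

$$\sum_{i\in A}R_i\le I(X_A;Y_j,Z|X_{A^c},Q),\qquad A=\{1\},\{2\},\{1,2\},\tag{9}$$

$$R_3+I(Y_3;Z|X_3,Y_j,Q)\le I(X_3;Y_j|Q).\tag{10}$$

*Proof.* Replace $Z$ by an erasure symbol, independently with a small probability $\eta$, and multiply the rates by $1-\eta$. This preserves (9) and multiplies the left side of (10) by $1-\eta$. Since the capacity region is closed, we may assume for each $j$ that either (10) is strict or both of its sides vanish.

*Encoding.* For each block, draw $Q^n$ and, conditionally independently from the laws $p(x_i|q)$, words $X_1^n(w_1)$, $X_2^n(w_2)$ and $X_3^n(w_3,z)$. Here $z$ ranges over all of $\mathcal Z^n$. Also draw independent unit exponential variables $E(z)$.

In block $b$, transmitter $i$ sends $X_i^n(w_{i,b})$. After that block, the relay forms $P(z)=p(z|Y_3^n,X_3^n,Q^n)$ and lets $Z^n$ minimize $E(z)/P(z)$. In block $b+1$ it sends the word labelled $(w_{3,b},Z^n)$. The relay's label in the first block and the transmitters' labels in the last block are fixed.

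Let $\tau$ be the minimum value, and put $e_z=E(z)-\tau P(z)$ for $z\ne Z^n$. Given the block's inputs, outputs and $Q^n$, the joint density of $(Z^n,\tau,(e_z))$ is $P(Z^n)e^{-\tau}\prod_z e^{-e_z}$. Thus $Z^n$ has law $P$, and the sequences occurring in each block are exactly i.i.d. with the prescribed distribution. Moreover $\tau$ is a unit exponential. Given these sequences and $\tau$,

$$\Pr\{E(z)\le a\}\le\Pr\{e_z\le a\}\le a\qquad(z\ne Z^n,\ a\ge0).\tag{11}$$

*Decoding.* Write $Y=Y_j$. The receiver works forward, so it knows the relay's word $X_3^n$ in block $b$. Marking block $b+1$ by bars, define

$$\tilde P(z)=p(z|Y^n,X_3^n,Q^n),\qquad \Lambda(w,z)=\frac{p(\bar Y^n|\bar X_3^n(w,z),\bar Q^n)}{p(\bar Y^n|\bar Q^n)} .$$

The receiver estimates $(w_{3,b},Z^n)$ by maximizing $\tilde P(z)\Lambda(w,z)/E(z)$.

If both sides of (10) vanish, then $M_3=1$, $\Lambda\equiv1$ and $\tilde P=P$ almost surely. The receiver repeats the relay's selection and is correct.

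Otherwise, let $\Lambda_0$ be the value of $\Lambda$ at the true pair. Condition on the messages, on $\tau$, and on the sequences occurring in the two blocks. For every other pair, $\Lambda(w,z)$ has mean one and is independent of $E(z)$. If $z=Z^n$, the pair reaches the true score with probability at most $1/\Lambda_0$. If $z\neq Z^n$, it does so only when

$$E(z)\le\tilde P(z)\,\Lambda(w,z)\,\frac{\tau P(Z^n)}{\tilde P(Z^n)\Lambda_0}.$$

Using (11) and summing over the pairs bounds the conditional error probability by

$$\frac{M_3}{\Lambda_0}\left(1+\tau\,\frac{P(Z^n)}{\tilde P(Z^n)}\right).$$

By the weak law, in probability,

$$\tfrac1n\log\Lambda_0\to I(X_3;Y|Q),\qquad \tfrac1n\log\frac{P(Z^n)}{\tilde P(Z^n)}\to I(Y_3;Z|X_3,Y,Q).$$

The second limit uses $H(Z|Y_3,X_3,Q)=H(Z|Y_3,X_3,Y,Q)$. Since (10) is strict, the error probability vanishes as in Lemma III.2.

Finally, the receiver decodes $(w_{1,b},w_{2,b})$ by Lemma III.2, with $V=(Q,X)$ and output $(Y,Z)$. There are $\prod_{i\in A}(M_i-1)$ rivals of type $(Q,X_{A^c})$, so (5) and (9) suffice. ∎

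The remaining discrete-alphabet proposition of [1] is an outer bound, which does not hold under its stated hypotheses.

**Remark IV.1.** Under the Markov conditions $Y_1-(X_1,X_3)-X_2$ and $Y_2-(X_2,X_3)-X_1$, [1, Prop. 4.3] asserts in particular that every achievable triplet satisfies $R_1\le I(X_1;Y_3|U_1,X_2,X_3,Q)$ for some distribution (1). Let $X_2$ be constant, let $X_1,X_3$ be binary, and let $N$ be a fresh uniform bit at each channel use. Set

$$Y_1=X_1,\qquad Y_2=(X_3,N),\qquad Y_3=X_1\oplus N .$$

Both Markov conditions hold. Since $Y_3$ is independent of $V$, the asserted bound forces $R_1=0$. However, the relay can repeat its previous output, and receiver 2 can then cancel the previous value of $N$. Both receivers obtain $n-1$ bits in $n$ uses without error. The example relies on $Y_2$ and $Y_3$ being dependent given the inputs. We make no claim about the bound when the outputs are conditionally independent.

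## V. Conclusions

For finite alphabets, both directions of the capacity theorem for the MAC with a cognitive relay reduce to estimating the same quantity $r(S)$. It bounds from above the exponent of the number of rivals of type $S$. It bounds from below the entropy per channel use that remains in the messages once the labels of $S$ are revealed. This treats all twelve inequalities together, for full, partial and rate-limited cognition. The decoding lemma also gives the DF region of the cMACr and, with an exponential race at the relay, the CF region.

## References

[1] D. Gündüz, O. Simeone, A. Goldsmith, H. V. Poor and S. Shamai (Shitz), "Relaying simultaneous multicast messages," arXiv:0906.3821, 2009.

[2] D. Gündüz, O. Simeone, A. J. Goldsmith, H. V. Poor and S. Shamai (Shitz), "Multiple multicasts with the help of a relay," arXiv:0902.3178, 2009.

[3] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, vol. 52, 1973.

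[4] T. S. Han, "The capacity region of general multiple-access channel with certain correlated sources," *Inform. and Control*, vol. 40, 1979.

[5] D. Gündüz and O. Simeone, "On the capacity region of a multiple access channel with common messages," *Proc. IEEE Int. Symp. Inform. Theory*, 2010.

[6] S. Rini, "On the capacity of a general multiple-access channel and of a cognitive network in the very strong interference regime," arXiv:1202.0961, 2012.

[7] H. P. Romero and M. K. Varanasi, "A unifying order-theoretic framework for superposition coding: Polymatroidal structure and optimality in the multiple-access channel with general message sets," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

[8] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inform. Theory*, vol. 29, 1983.

[9] R. Kolte, A. Özgür and H. Permuter, "Cooperative binning for semideterministic channels," arXiv:1508.05149, 2015.

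[10] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[11] M. H. Yassaee, M. R. Aref and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696, 2013.

[12] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inform. Theory*, vol. 25, 1979.

[13] F. M. J. Willems and E. C. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inform. Theory*, vol. 31, 1985.

[14] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[15] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[16] J. Nayak, E. Tuncel and D. Gündüz, "Wyner–Ziv coding over broadcast channels: Digital schemes," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

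[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[18] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

[19] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," arXiv:2402.06021, 2024.
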